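# Fresh Multiple Access with Hard Guarantees: Subpolynomial Peak AoII Based on Collision Levels and Address Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polling bounds the age of incorrect information (AoII) of every update, but its bound is linear in the number of nodes $M$. Random access scales better, but its guarantees are statistical. We show that a hard guarantee need not grow polynomially in $M$. We consider a noiseless slotted channel that reports the exact number of transmitters and the address of a lone transmitter. Updates are arbitrary, subject only to a leaky-bucket constraint. For every fixed load below one, packet size and burstiness, we construct a deterministic reservation protocol whose peak AoII never exceeds $\exp(O(\sqrt{\log M}\log\log M))$. If the number of simultaneous updates has a known constant bound, the guarantee improves to $\exp(O((\log\log M)^2))$. In both results, burstiness enters only through an additive linear term. The main step clears any $k$ contending nodes with $k$ data slots and $O(k\log M(\log\log M)^2/\log^2k)$ reservation slots. Both kinds of feedback are necessary: without addresses, or with collision levels capped at a constant, the guaranteed peak AoII is $M^{\Omega(1)}$ at every fixed positive arrival rate, already for burstiness two.

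## I. Introduction

The age of incorrect information measures how long a monitor has been unaware of a change at a source [2]. In alarm and control applications, a small average may not suffice. Each change must be reported by a deadline, including changes that a common cause triggers at several sources at once.

Hui, Wei and Chen [1] placed polling and random access in one framework, where short reservation signals precede collision-free data transmission. They analyzed the average AoII and peak AoII under independent Poisson updates, and used the received energy to estimate the number of contending nodes. Their comparison favors polling for small populations and contention for massive ones. This raises a question about the framework itself. Can collision levels be used to obtain the certainty of polling without its polynomial dependence on the population?

Two simultaneous updates already show the difficulty. A deterministic protocol can be forced to spend about $\log M$ slots separating them. With collision levels, coin-weighing methods identify $k$ active nodes in $O(k\log M/\log k)$ slots. This is a constant overhead per packet only when $k$ is a power of $M$, and collecting such a batch takes polynomial time.

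We avoid identifying the nodes during reservation. The receiver first records a small table of counts over many unresolved collisions. Whenever packets are delivered, it subtracts their addresses from the table. A divisibility argument then shows that, after one collision has been split at full cost, the table exposes many others that can be split cheaply. The same table is used until all its packets have left.

Let $\lambda$ be the update rate, $\beta$ the burstiness, $c$ the packet size, and $1-\varepsilon=\lambda c$ the load. Logarithms are to base two. Our results are as follows.

1) With exact collision levels and address feedback, any $k\ge2$ nodes can be cleared deterministically with $k$ data slots and $O(k\log M(\log\log M)^2/\log^2k)$ reservation slots (Theorem 1). The overhead is $o(k)$ even for batches of size $M^{o(1)}$.

2) With the same feedback, the peak AoII can be kept below $(c+\varepsilon)\beta+2^{O(\sqrt{\log M/\varepsilon}\,\log\log M)}$ for all admissible traffic. If at most $b\le\log M$ updates are simultaneous, the second term can be replaced by $(\log M)^{O(b+\log\log M/\varepsilon)}$ (Theorem 2).

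3) For fixed $\lambda$ and $\beta\ge2$, every guarantee is at least $M^{\Omega(1)}$ if addresses are withheld or collision levels are capped at a constant (Theorem 3).

4) For fixed $c$ and $\beta\ge2$, a guarantee of $M^{o(1)}$ is possible with both kinds of feedback when $\varepsilon\gg(\log\log M)^2/\log M$. It is impossible when $\varepsilon=O(1/\log M)$ (Theorems 2 and 4).

Section II reviews earlier work and Section III gives the model. Section IV treats one batch, and Section V treats continuing traffic. Section VI proves the lower bounds, and Section VII concludes.

## II. Related Work

With ternary feedback, the tree algorithm [3] clears $k$ nodes in $O(k+k\log(M/k))$ slots. Greenberg and Winograd [4] proved a deterministic lower bound of order $k\log M/\log k$. For adversarial arrivals, Chlebus, Kowalski and Rokicki [5] obtained latency of order $\beta/\lambda$ at rates $O(1/\log M)$. At rate one, the optimal backlog is quadratic in $M$ [6], and Bienkowski et al. [7] came within $O(M^2)$ of the centralized backlog on arbitrary inputs. Mean delay under stochastic arrivals is studied in [8], [9].

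For Poisson arrivals and exact collision levels, Pippenger [10] proved that the capacity is one. Ruszinkó and Vanroose [11] gave an explicit scheme that runs many splitting steps in parallel through coin weighing. We use this idea, with Lindström's detecting matrices [12]. Their results concern random inputs, on which a split succeeds with constant probability.

The closest worst-case results identify the active set from collision levels. This takes $\Theta(k\log(M/k)/\log k)$ slots for $k\le M/2$ [13], [14], and a limited range of levels suffices [15]. Theorem 1 shows that address feedback removes this identification cost for large batches. We know of no earlier deterministic protocol with subpolynomial worst-case delay at constant load in this model.

Subtracting recovered items from stored observations is familiar from interference cancellation [16] and invertible Bloom tables [17]. Here the stored observations are only integer counts, and no packet is recovered from a collision. Our pools are the Kautz–Singleton design [18]. The lower bounds adapt arguments from [4], [10], [19], [20], as indicated in Section VI.

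## III. System Model

There are $M\ge16$ nodes with distinct addresses of $n=\lceil\log M\rceil$ bits. Updates occur at integer times. Traffic is **$(\lambda,\beta)$-admissible** if any $T$ consecutive instants contain at most $\lambda T+\beta$ updates. No statistical assumption is made.

As in [1], a reservation slot has length one and a data slot has integer length $c\ge1$. Each slot occupies the whole band, and its type is determined by earlier feedback. We assume $0<\lambda c=1-\varepsilon<1$.

The **level** of a slot is its number of transmitters. A data slot of level one delivers its sender's freshest status. Under **full feedback**, all nodes learn the level after each slot, together with the sender's address when the level is one.

A protocol determines each node's action from its address, its own update times so far, and the feedback so far. A node is silent before its first update. The protocol **guarantees peak AoII $\ell$** if, for every admissible traffic pattern and every update at time $t$, the updating node has a successful data slot within $[t,t+\ell]$.

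Our protocols are deterministic. The lower bounds also cover randomized protocols whose guarantee holds with probability one. Each bound uses finitely many traffic patterns, so the random choices can be fixed. Throughout, $C$ denotes an absolute constant that may change between statements.

## IV. Deterministic Reservation for a Single Batch

A **batch** is a set of $k$ nodes, each of which knows that it is a member. To **clear** it is to deliver one packet from every member. A **cell** is a subset of the batch whose size is publicly known and whose members are specified by a public condition on address and update time. A cell of size one can be granted a data slot without knowing its address.

### A. Reading Many Counts at Once

A **round** asks for the sizes of several pairwise disjoint, publicly specified sets of batch members. All these sizes must be known in advance to be less than $2^L$, for some integer $L\ge1$. The **volume** of the round is $L$ times the number of sets.

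**Proposition 1.** For every integer $d\ge1$, a round of volume $V$ can be carried out in at most $2V/d+2^d$ reservation slots.

This is Lindström's construction [12], and a proof is given in the Appendix. It remains to clear the batch with small total volume and not too many rounds.

### B. Splitting Large Cells

**Proposition 2.** For $2\le s\le n$, a batch can be divided into cells of size at most $s$ using $O(n^3)$ rounds of total volume $O(n+kn\log n/s)$.

*Proof.* Assign the addresses binary codewords of length $6n$ and pairwise distance at least $3n/2$. A greedy choice works, because a Hamming ball of radius $3n/2$ contains at most $2^{5n}$ words.

First count the batch. Given a cell of size $v>s$, count for each coordinate $u$ the number $x_u$ of members whose codeword has a one there. Summing distances over pairs of members gives
$$
\sum_{u=1}^{6n}x_u(v-x_u)\ge\frac{3n}{2}\binom v2 .
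$$
Some coordinate therefore has $x_u(v-x_u)\ge v^2/16$. It divides the cell into two cells of size at most $15v/16$.

Apply this step in parallel to all cells larger than $s$, and repeat. There are $O(n)$ generations. Each needs $O(n^2)$ rounds, one for each coordinate and each binary length of the cell size.

A cell of size $v$ uses volume $6n\lceil\log(v+1)\rceil$. Charge this equally to its members. The sizes charged to any one node exceed $s$ and decrease geometrically, so its total charge is $O(n\log s/s)$. ∎

For bounded $s$, this method costs volume of order $n$ per node. The next subsection reduces the cost of small cells to $O(\log^2n)$ per node.

### C. Splitting Small Cells Based on Address Feedback

**Proposition 3.** Let $1\le s\le n$, and suppose that $k$ nodes are divided into cells of size at most $s$. Under full feedback, they can be cleared with $k$ data slots and at most $n^{Cs}$ rounds of total volume at most $Ck\log^2n+n^{Cs}$.

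*Proof.* We define a recursive procedure $\mathrm{Clear}(s)$. For $s=1$, it grants one data slot to each nonempty cell. For $s\ge2$, it first applies $\mathrm{Clear}(s-1)$ to the cells smaller than $s$. The remaining cells have size exactly $s$.

*Search by divisibility.* For such a cell $B$, let $x(B,u)$ be the number of members whose $u$th address bit is one. Bit $u$ splits $B$ into two nonempty parts precisely when
$$
x(B,u)\not\equiv0\pmod s. \tag{1}
$$
Every cell has a splitting bit, since its addresses are distinct.

Suppose that $\sum_{B\in P}x(B,u)$ is known and is not divisible by $s$, for some collection $P$ of cells. Count the corresponding sum over half of $P$. At least one half has a sum that is not divisible by $s$, and we continue in that half. After at most $\lceil\log|P|\rceil$ counts, we obtain a cell satisfying (1) and the sizes of its two parts. We call this *searching $P$ with bit $u$*.

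*Groups and pools.* Fix a prime $q$ with $n<q\le2n$, and put $r=(q+1)/2$. Divide the cells into groups of $q^3$, with at most one incomplete group. Within a group, label the cells by distinct polynomials of degree at most two over $\mathbb F_q$.

For each $(\alpha,\gamma)\in\mathbb F_q^2$, form a **pool** consisting of the undelivered cells whose polynomial takes the value $\gamma$ at $\alpha$. Each cell belongs to $q$ pools, two cells share at most two pools, and a pool contains at most $q^2$ cells.

For every pool $P$ and address bit $u$, count and store
$$
y(P,u)=\sum_{B\in P}x(B,u). \tag{2}
$$
This table costs $q^2n\le q^3$ counts and is measured only once.

*Epochs.* The group now works in epochs. Let $E$ be the set of cells for which a split has been found in the current epoch. It starts empty. The epoch stops as soon as $|E|=r$ or $E$ contains all remaining cells. Until then, it runs the following steps.

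1. While there are a pool $P$ disjoint from $E$ and a bit $u$ with $y(P,u)\not\equiv0\pmod s$, search $P$ with bit $u$. Add the resulting cell to $E$.
2. Choose a remaining cell $B_0\notin E$ and count $x(B_0,u)$ for all $n$ bits. Fix a splitting bit $u_0$ and add $B_0$ to $E$.
3. Repeatedly choose a pool $P$ with $P\cap E=\{B_0\}$. Search $P\setminus\{B_0\}$ with bit $u_0$, and add the resulting cell to $E$.

We check that Step 3 can always proceed. While $|E|<r$, the other cells of $E$ meet at most $2(r-2)<q$ of the $q$ pools containing $B_0$. Hence a suitable pool $P$ exists. It was disjoint from $E$ when Step 1 ended, so $y(P,u_0)\equiv0\pmod s$. Consequently,
$$
\sum_{B\in P\setminus\{B_0\}}x(B,u_0)
=y(P,u_0)-x(B_0,u_0)\not\equiv0\pmod s. \tag{3}
$$
The sum is known, so the search succeeds and finds a cell outside $E$. An epoch thus uses at most $n+r\lceil2\log q\rceil$ counts.

*Restoring the table.* All groups run an epoch in parallel, each making at most one count per round. We then apply $\mathrm{Clear}(s-1)$ once to the parts of all cells just split.

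Every member of these cells is delivered and its address is announced. Its original cell is known from the grant. Thus $x(B,u)$ becomes known for every delivered cell $B$ and every bit $u$. Subtracting these values restores (2) for the remaining cells, without any reservation slot. The next epoch can now start. All groups are empty after at most $\lceil q^3/r\rceil\le2q^2$ epochs.

*Cost.* Each call makes at most $2q^2+1\le9n^2$ recursive calls, so there are at most $n^{4s}$ calls in total. Apart from recursion, a call uses $O(q^3\log n)$ rounds and $O(q^3\log n)$ counts per group. Every count is at most $sq^2$, so we may take $L=O(\log n)$.

Each group therefore uses volume $O(q^3\log^2n)$. A complete group produces $q^3$ splits, and the entire recursion produces at most $k$ splits. Complete groups contribute $O(k\log^2n)$ in total. There is at most one incomplete group per call, and together these contribute $n^{O(s)}$. ∎

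### D. Reservation Overhead

Combining Propositions 1–3 gives an absolute constant $C_1\ge1$ with the following property. For all integers $2\le s\le n$ and $d\ge1$, a batch is cleared with $k$ data slots and at most
$$
\frac{C_1k}{d}\left(\log^2n+\frac{n\log n}{s}\right)+2^dn^{C_1s} \tag{4}
$$
reservation slots. The term $n\log n/s$ can be omitted if the batch is already divided into cells of size at most $s$. Every data slot has exactly one transmitter.

**Theorem 1.** Under full feedback, there is a deterministic procedure that clears every batch of $2\le k\le M$ nodes with $k$ data slots and at most
$$
C\,k\,\frac{\log M\,(\log\log M)^2}{\log^2k} \tag{5}
$$
reservation slots. It does not need to know $k$ in advance.

*Proof.* One slot reveals $k$. If $\log k<6C_1\log n$, split by successive address bits. This takes at most $kn$ reservation slots, which is within (5).

Otherwise, take
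$$
d=\left\lfloor\frac{\log k}{3}\right\rfloor,\qquad
s=\left\lfloor\frac{\log k}{3C_1\log n}\right\rfloor .
$$
Then $2\le s\le n$, and (4) is
$$
O\!\left(\frac{k\log^2n}{\log k}+\frac{kn\log^2n}{\log^2k}+k^{2/3}\right).
$$
Since $\log k\le n$, the middle term dominates. ∎

## V. Peak AoII Guarantees for Arbitrary Traffic

**Theorem 2.** Assume full feedback and $\lambda c=1-\varepsilon\in(0,1)$.

(a) There is a deterministic protocol, depending only on $M$, $\lambda$ and $c$, that for every $\beta$ guarantees
$$
\ell\le(c+\varepsilon)\beta+2^{\,C\sqrt{(\log M)/\varepsilon}\,\log\log M}. \tag{6}
$$

(b) Suppose also that at most $b$ updates occur at any instant, for a known integer $2\le b\le\log M$. Then there is a deterministic protocol that for every $\beta$ guarantees
$$
\ell\le(c+\varepsilon)\beta+(\log M)^{C(b+(\log\log M)/\varepsilon)}. \tag{7}
$$

*Proof.* Divide time into frames of $F$ instants. Batch $j$ consists of the nodes with an update in $[jF,(j+1)F)$, and is released at time $(j+1)F$. Clear the batches in order, inserting empty reservation slots when none is waiting. A node takes part in each batch to which it belongs, and sends its freshest status when granted a data slot.

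Put $\delta=\varepsilon/4$. Suppose that a batch of size $k$ can be cleared in time at most
$$
(c+\delta)k+\delta F+G, \tag{8}
$$
where $G\ge1$ does not depend on $F$. Choose $F=\lceil2G/\varepsilon\rceil$. Since $\lambda\le1$, any $J$ consecutive batches need time at most
$$
(c+\delta)(\lambda JF+\beta)+J(\delta F+G)\le JF+(c+\delta)\beta .
$$
Apply this to the batches from the start of the busy period containing batch $j$ up to batch $j$. It follows that batch $j$ finishes by time $(j+2)F+(c+\delta)\beta$. Hence
$$
\ell\le2\lceil2G/\varepsilon\rceil+(c+\delta)\beta. \tag{9}
$$

For (a), first suppose that $\varepsilon n\ge\log^2n$. In (4), take
$$
s=\lceil\sqrt{n/\varepsilon}\rceil,\qquad
d=\lceil8C_1\sqrt{n/\varepsilon}\,\log n\rceil .
$$
Then $2\le s\le n$, and the expression in parentheses is at most $2\sqrt{n\varepsilon}\log n$. Thus (8) holds with $G=2^dn^{C_1s}$, and (9) gives (6).

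If $\varepsilon n<\log^2n$, poll all $M$ nodes once per batch. Now (8) holds with $G=M$. This also gives (6), because $n<\sqrt{n/\varepsilon}\log n$.

For (b), classify the members of a batch by their first update time in the frame. One round of volume $F\lceil\log(b+1)\rceil$ turns these classes into cells of size at most $b$. Use (4) with $s=b$, omitting the term $n\log n/s$. If $d=\lceil C'\log^2n/\varepsilon\rceil$ with $C'$ large enough, then (8) holds with $G=2^d(n^{C_1b}+1)$. Equation (9) gives (7). ∎

The burst term in (6) is within a factor $1+\varepsilon/c$ of the best possible. For integer $\beta\le M$, even a centralized scheduler needs time $c\beta$ to serve $\beta$ simultaneous updates at distinct nodes.

## VI. Lower Bounds for Massive Users

We consider two weaker forms of feedback. **Anonymous feedback** reports the exact level and no address. **Capped feedback** reports the smaller of the level and $2h$, for an integer $h\ge1$, together with the address of a lone transmitter. The case $h=1$ is ternary feedback with addresses.

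**Theorem 3.** Suppose that a protocol guarantees peak AoII $\ell$ for all $(\lambda,2)$-admissible traffic with at most two updates per instant.

(a) Under anonymous feedback, $\ell\ge(M/\log M)^{\lambda/16}-3$.

(b) Under capped feedback, $\ell\ge M^{\lambda/(9h)}-3$.

The proofs use the following traffic. Choose disjoint address blocks $U_1,\dots,U_m$ of size $N\ge2$. Two distinct nodes of $U_j$ update at time $\lceil2(j-1)/\lambda\rceil$, and there are no other updates. This traffic is $(\lambda,2)$-admissible. All packets must be delivered by time
$$
2m/\lambda+\ell. \tag{10}
$$
We say that a *candidate* $v\in U_j$ transmits in a slot if it would do so as one of the two updating nodes, given the feedback so far. The protocol's rules are extended arbitrarily to histories that cannot occur.

We may assume that $\ell$ is a positive integer. For Theorem 3, take $m=\ell+3\ge4$ and $N=\lfloor M/m\rfloor$. If $N<2$, then $m\ge\sqrt M$ and both claims hold. Otherwise $M\le2mN$, and the number $t$ of slots completed by time (10) is at most $3m/\lambda$.

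### A. Anonymous Feedback

The adversary follows Meir's direct-sum argument for the universal relation [19], which uses the thickness method of Raz and McKenzie [20].

*Proof of Theorem 3(a).* Put $\tau=\lceil m\log N\rceil+2$ and $\Delta=2m(m+1)^2\tau$. We show that
$$
N^m\le\Delta^m\bigl(2(m+1)^2\bigr)^t. \tag{11}
$$
This is immediate if $N<\tau$, so assume $N\ge\tau$.

The adversary keeps a set $O$ of open blocks and a nonempty family $\mathcal Z\subseteq\prod_{j\in O}U_j$. A *line in direction $j$* is a nonempty class of members of $\mathcal Z$ that agree outside coordinate $j$. Write $\mathcal Z_{-j}$ for the projection that omits this coordinate.

Each $z\in\mathcal Z$ has two extensions $a(z),a'(z)\in\prod_{j=1}^mU_j$. We maintain three properties.

1. Every line has at least $\tau$ members.
2. Every closed block has a partition into two parts, with $a_j(z)$ always in the first and $a'_j(z)$ always in the second.
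3. In each past slot, the number of transmitting candidates in $a(z)$ is the same for all $z$. The same holds for $a'(z)$, and the announced level was the sum of these two numbers.

Initially all blocks are open, $\mathcal Z$ is the full product, and $a(z)=a'(z)=z$.

Any open block $j$ can be closed while preserving these properties. Under a random two-coloring of $U_j$, a line in direction $j$ is monochromatic with probability at most $2^{1-\tau}$. There are at most $N^m$ lines, so some coloring gives both colors to every line. Replace $\mathcal Z$ by $\mathcal Z_{-j}$. For each projected tuple, inherit $a$ from an extension of the first color and $a'$ from an extension of the second. Properties 2 and 3 hold by construction, and projection preserves Property 1.

Before each slot, close blocks one at a time as long as some open $j$ has $|\mathcal Z|<\Delta|\mathcal Z_{-j}|$. Each closure divides the family size by less than $\Delta$. Let $Z$ be the size after these closures.

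The two transmission counts in the coming slot take at most $(m+1)^2$ joint values. Keep the tuples with the most common value, and announce the sum of its two entries. Then repeatedly delete lines with fewer than $\tau$ members. Each line is deleted at most once, so the number of deleted tuples is at most
$$
m\tau Z/\Delta=Z/\bigl(2(m+1)^2\bigr).
$$
At least $Z/(2(m+1)^2)$ tuples remain, and all three properties hold.

Suppose that a block $j$ is still open after the $t$ slots. Close all remaining blocks. The resulting pairs $\{a_i,a'_i\}$ consist of distinct nodes, and Property 3 shows that they produce the announced feedback.

The final tuple $a$ equals $a(z)$ for some $z$ in the family before these last closures. Its entry $a_j=z_j$ occurs in both $a(z)$ and $a'(z)$. Whenever this node transmits, both counts in Property 3 are positive, so the level is at least two. Its packet is not delivered, contradicting (10).

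Thus all blocks were closed during the $t$ slots, and the final family has size one. This proves (11). For $m\ge4$ we have $2(m+1)^2\le m^3$ and $\Delta\le2m^5\log M$. Therefore
$$
M\le2mN\le4m^{6+9/\lambda}\log M\le m^{16/\lambda}\log M. \qquad ∎
$$

### B. Capped Collision Levels

Here the adversary supplies witnesses for collisions, in the spirit of [4].

*Proof of Theorem 3(b).* Keep a candidate set in each block, initially the whole block. Before each slot, close every open block with fewer than $2m$ candidates, and fix two of them as its updating nodes. Call an open block *heavy* if at least a fraction $1/m$ of its candidates transmit in the coming slot.

If at least $h$ blocks are heavy, choose $h$ of them and retain only their transmitting candidates. The feedback is then $2h$, whichever pairs are eventually chosen.

Otherwise, retain the transmitting candidates in every heavy block and the silent candidates in every other open block. The level is now determined. If it is one, the transmitter belongs to a closed block, so its address is also determined.

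Every candidate set keeps at least two members, so the feedback remains consistent with an admissible pattern. No packet from an open block is delivered. Hence all blocks must be closed within $t$ slots.

Consider the product of the candidate-set sizes, with each size frozen when its block closes. A slot divides this product by at most
$$
m^h(1-1/m)^{-m}\le m^{h+1}.
$$
It follows that $N^m\le(2m)^m m^{(h+1)t}$, and so
$$
M\le4m^{2+3(h+1)/\lambda}\le m^{9h/\lambda}. \qquad ∎
$$

### C. Full Feedback near Unit Load

The last bound counts feedback sequences, as in [10], while allowing for the announced addresses.

**Theorem 4.** Under full feedback, a guarantee $\ell$ for the traffic of Theorem 3 satisfies
$$
\ell\ge\log M,\qquad
\ell\ge\min\left\{\frac{\sqrt M}{2},\ 2^{\lambda/(40\varepsilon)}\right\}-200. \tag{12}
$$

*Proof.* For the first bound, let two nodes update at time zero. In each slot, retain the larger of the transmitting and silent candidate sets, and announce level two or zero accordingly. At least two candidates survive $\lfloor\log M\rfloor-1$ slots. Two data slots are still needed.

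For the second bound, put $D=\max\{\ell,200\}$. There is nothing to prove if $D>\sqrt M/2$. Otherwise use $m=D^2$ blocks of size four. By (10), the number of slots before completion, other than the $2m$ required deliveries, is at most
$$
W=\lfloor2m\varepsilon/\lambda+D\rfloor .
$$
We claim that
$$
W\log(7m^2)\ge m/2. \tag{13}
$$
This is clear if $W>m$. Otherwise, pad the sequence of levels with ones to length $2m+W$. At most $W$ entries differ from one, so there are at most $(1+6m^2)^W\le(7m^2)^W$ possible sequences.

Draw the two members of each pair independently and uniformly from its block, allowing them to coincide. With probability $(3/4)^m$, every pair consists of distinct nodes.

Fix a level sequence and run the protocol as follows. At an entry other than one, announce that entry without checking it. At an entry equal to one, abort unless exactly one of the $2m$ members transmits, and otherwise announce its address. Call a pair *touched* once one of its members has been announced, and let $K$ be the number of touched pairs.

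Condition on the run so far, including which member transmitted in each checked slot. The members remain independent, and the two members of an untouched pair have the same distribution. In the next checked slot, let $X$ and $Y$ count the transmitters in untouched and touched pairs. These counts are independent. If each member of untouched pair $j$ transmits with probability $p_j$, then
$$
\Pr(X=1)\le\Pr(X\text{ is odd})=\frac{1-\prod_j(1-2p_j)^2}{2}\le\frac12 .
$$
Hence
$$
\Pr(X=0)\Pr(Y=1)+2\Pr(X=1)\Pr(Y=0)\le1 .
$$
It follows that $2^K\mathbf 1\{\text{no abort}\}$ is a nonnegative supermartingale. The probability that all pairs become touched without an abort is therefore at most $2^{-m}$.

Every valid input has this property for its own level sequence. A union bound gives $(3/4)^m\le(7m^2)^W2^{-m}$, which proves (13).

Finally, $D\ge200$ implies $\log(7m^2)\le5\log D$ and $5\log D/D\le1/4$. Dividing (13) by $m$ gives $10(\varepsilon/\lambda)\log D\ge1/4$, as required. ∎

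For fixed $c$ and $\beta\ge2$, Theorem 2 gives $\ell=M^{o(1)}$ whenever $\varepsilon\log M/(\log\log M)^2\to\infty$. Theorem 4 gives $\ell=M^{\Omega(1)}$ whenever $\varepsilon\log M$ stays bounded.

## VII. Conclusion

Exact collision levels and address feedback together permit a subpolynomial hard bound on the peak AoII at every fixed load below one. If addresses are removed or levels are capped at a constant, the bound must be polynomial. The gain comes from reusing counts, since each delivered address restores measurements that have already been paid for.

The optimal growth rate at a fixed load remains open. It lies between $\log M$ and the bounds of Theorem 2. The results are asymptotic, the constants have not been optimized, and errors in collision level estimation are not covered.

## Appendix: Proof of Proposition 1

Index $2^d$ slots by the subsets $w$ of $\{1,\dots,d\}$. For each nonempty subset $a$, create positions $(a,i)$ with $0\le i<\lceil|a|/L\rceil$. The number of positions is at least $\sum_a|a|/L=d2^{d-1}/L$. Assign one of the sets to be counted to each position, and let its size be $x_{a,i}$. Unused positions have size zero.

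Exactly $2^{|a|-1}$ subsets $v\subseteq a$ have $|a\setminus v|$ even. Since $iL\le|a|-1$, we can choose a family $H_{a,i}$ of $2^{iL}$ such subsets. The nodes at position $(a,i)$ transmit in slot $w$ exactly when $w\cap a\in H_{a,i}$. The sets are disjoint, so the level $Y_w$ is the sum of the selected sizes.

Consider
$$
\sum_{w\subseteq a}(-1)^{|a\setminus w|}Y_w .
$$
A position $(a',i')$ with $a\not\subseteq a'$ contributes zero, because toggling an element of $a\setminus a'$ reverses the sign and preserves $w\cap a'$. The positions with $a'=a$ contribute $\sum_i2^{iL}x_{a,i}$.

Process the subsets $a$ in decreasing order of size. The contributions of strict supersets are then known and can be subtracted. The sizes $x_{a,i}$ are the base-$2^L$ digits of what remains.

A round with $V/L$ sets needs at most $V/(d2^{d-1})+1$ such blocks of slots. This is at most $2V/d+2^d$ slots. ∎
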